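# Signal Recovery on Graphs: Regular versus Irregular Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Varma, Singh and Kovačević showed that experimentally designed sampling is especially effective on *type-2* graphs, whose sampling scores are approximately sparse at every bandwidth above a threshold. They attributed this to irregularity. We ask whether a type-2 graph must in fact be irregular. For sparse graphs it must, and we find the exact margin. Over connected $d$-regular graphs with $N$ nodes and fixed $d\ge3$, the least possible sparsity constant has order $\sqrt{\log\log N}$. The same factor is the exact price of regularity in the variance of unbiased recovery. The lower bound assumes nothing about girth or expansion, and it extends to the Laplacian basis of every connected graph of bounded degree. The price disappears for irregular graphs of bounded degree and for regular graphs of degree about $\sqrt N$.

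## I. Introduction

A smooth signal on a graph can be recovered from noisy samples by estimating its first $\kappa$ frequency components. Chen et al. [1] gave two unbiased estimators for this task. With $M$ uniformly random samples, the variance has order $N\kappa/M$. With samples drawn according to their *sampling scores*, it can be as small as $\kappa^2/M$. They called a graph *type-2* when its scores are sparse enough, up to a constant $\alpha$, for this to happen at all bandwidths $\kappa\ge K_0$.

Both [1] and its expanded version [2] explain the gain by the irregularity of the graph. The definition of type-2, however, mentions only eigenvectors. Regular graphs can have eigenvectors supported on two nodes, so it is not clear that the definition restricts the degrees at all.

In this paper, we determine how close a regular graph can come to being type-2. Take, for instance, $K_0=N^{0.9}$. We prove that every connected regular graph of fixed degree needs $\alpha\ge c\sqrt{\log\log N}$, and we construct graphs of every degree $d\ge3$ that attain this order. We also show that $\alpha\to\infty$ for regular graphs of any degree $N^{o(1)}$. Two further constructions show that neither regularity nor sparsity can be dropped. Thus sparse type-2 graphs are necessarily irregular, although regular graphs can enjoy almost all of the same gain.

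## II. Discrete Signal Processing on Graphs

Graphs are simple, undirected and unweighted, with $N$ nodes. The graph shift $A$ is the adjacency matrix divided by its largest eigenvalue. Its eigenvalues are $1=\lambda_0\ge\dots\ge\lambda_{N-1}$, and the graph Fourier basis is an orthonormal eigenbasis $v_0,\dots,v_{N-1}$. Except in Theorem 4, our results hold for every choice of this basis.

Let $\mathcal L$ be the combinatorial Laplacian, and let $\mathcal E(f)=\langle f,\mathcal Lf\rangle=\sum_{\text{edges }xy}(f_x-f_y)^2$. The *Laplacian basis* is obtained by taking $A=I-\mathcal L/d$ instead, where $d$ is the maximum degree. This matrix is symmetric and entrywise nonnegative, with row sums one. On a regular graph the two shifts coincide.

The *scores* of an orthogonal projector $P$ are the numbers $\|Pe_x\|_2$, one for each node $x$. Write $S(P)$ for their sum. Scores increase with the range of $P$, and Cauchy–Schwarz gives
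$$
S(P)\le S(P')+\sqrt N\,\|P-P'\|_F. \tag{1}
$$
Let $P_K$ project onto $v_0,\dots,v_{K-1}$. Its scores $h^{(K)}$ are the sampling scores of [1], where $S(P_K)$ is written $\|U_{(K)}\|_{2,1}$.

## III. Problem Formulation

### A. Graph Model

**Definition 1** ([1]). Let $T$ index the $K$ largest entries of $h^{(K)}$, and put
$$
\alpha_K=\frac{\|h^{(K)}_{T^c}\|_1}{\|h^{(K)}_T\|_1},\qquad \alpha(K_0)=\max_{K\ge K_0}\alpha_K .
$$
A graph is *type-2* with parameter $K_0$ and constant $\alpha$ when $\alpha(K_0)\le\alpha$.

We also use the ratio $\rho_K=S(P_K)/K$.

**Lemma 1.** With $b=\|h^{(K)}\|_\infty\le1$,
$$
\rho_K\ge 1/b,\qquad \rho_K/b\le1+\alpha_K\le2\rho_K^2 .
$$

*Proof.* Write $h=h^{(K)}$. We have $K=\|h\|_2^2\le b\|h\|_1$ and $\|h_T\|_1\le Kb$, which give the first two inequalities. Entries outside $T$ are at most $\|h_T\|_1/K$, so $K=\|h\|_2^2\le\|h_T\|_1(1+\rho_K)$. Hence $1+\alpha_K\le\rho_K(1+\rho_K)$. ∎

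### B. Sampling & Recovery

A sample of a signal $f\in\mathbb R^N$ at node $x$ is $f_x$ plus independent $\mathcal N(0,\sigma^2)$ noise. A strategy takes $M$ samples and returns $f^*$. It is *unbiased at bandwidth $\kappa$* if $\mathbb Ef^*=P_\kappa f$ for all $f$.

Algorithm 2 of [1] is unbiased, with variance at most $(\sigma^2+\|f\|_\infty^2)\rho_\kappa^2\kappa^2/M$. The Cramér–Rao argument shows that the factor $\rho_\kappa^2$ is unavoidable.

**Lemma 2.** Every strategy that is unbiased at bandwidth $\kappa$, even one that chooses nodes adaptively, has variance at least $\sigma^2\rho_\kappa^2\kappa^2/M$ at $f=0$.

*Proof.* Assume the variance is finite. Let $Z_x$ be the sum of the samples taken at $x$, and $n_x$ their expected number under $f=0$. Under $f=0$, the $Z_x$ are orthogonal and $\mathbb EZ_x^2=\sigma^2n_x$. Differentiating the unbiasedness identity at zero gives $\mathbb E[f^*Z_x]=\sigma^2P_\kappa e_x$. By Bessel's inequality and Cauchy–Schwarz,
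$$
\mathbb E\|f^*\|_2^2\ge\sigma^2\sum_{x:\,n_x>0}\frac{(h_x^{(\kappa)})^2}{n_x}\ge\frac{\sigma^2S(P_\kappa)^2}{M}.\qquad∎
$$

Our problem is to find how small $\alpha(K_0)$ and $\max_{\kappa\ge K_0}\rho_\kappa^2$ can be on a regular graph.

## IV. Lower Bound for Regular Graphs

In this section, $c$, $C$ and $L_0$ are positive absolute constants.

**Theorem 1.** Let $G$ be connected with maximum degree $d\ge2$. Let $K_0\ge1$, and suppose that $L=\ln\log_d(N/K_0)\ge L_0$.

(a) If $G$ is regular, then
$$
1+\alpha(K_0)\ge c\sqrt{\frac{L}{\ln\min\{d,L\}}}.
$$

(b) For any $G$ with the Laplacian basis, if $d\le L$, then $1+\alpha(K_0)\ge c\sqrt{L/(d\ln d)}$.

The idea is that a wide range of bandwidths must contain a narrow band with far more eigenvalues than lie above it. Seen from most nodes, that band is the top of the spectrum. This forces its scores to satisfy an approximate eigenvalue inequality. On a regular graph, the inequality makes the scores spread out.

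### A. Scores at Low Frequencies

The first lemma is a form of known bounds on spectral embeddings [3]. We include its short proof.

**Lemma 3.** If $\|f\|_2=1$ and $\mathcal E(f)\le d\delta$, then $\|f\|_\infty^4\le16\max\{d\delta,N^{-2}\}$. If $G$ is regular, then $\|f\|_\infty^4\le192\max\{\delta,N^{-2}\}$.

*Proof.* Suppose $a=|f_x|>2/\sqrt N$. Take a shortest path $x=x_0,\dots,x_n$ to the nonempty set $\{|f|<a/2\}$. Then $na^2/4\le1$ and $a^2/(4n)\le d\delta$, which proves the first claim.

In the regular case, the nodes $x_0,x_3,x_6,\dots$ with index below $n$ have disjoint closed neighborhoods. Sum $f_{x_i}^2\le2f_y^2+2(f_y-f_{x_i})^2$ over these nodes and their neighbors $y$. This gives $nda^2/12\le2+2d\delta$. If $d\delta\le1$, combining it with $a^2\le4nd\delta$ gives $a^4\le192\delta$. Otherwise $a^4\le a^2\le48\delta$. ∎

### B. Scores of a Narrow Band

Let $A=I-\mathcal L/d$. Fix integers $1\le K<\kappa<N$ and $R\ge2$, and put
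$$
\lambda=\lambda_K,\qquad \eta=\lambda_K-\lambda_\kappa,\qquad \varepsilon=\eta+|\lambda|/R^2 .
$$
Let $g$ be the scores of $Q=P_\kappa-P_K$. Let $A_x$ be the principal submatrix of $A$ on the ball of radius $R+1$ around $x$. Call $x$ *good* if $A_x$ has no eigenvalue above $\lambda$, and *bad* otherwise. If a good node exists, then $\lambda>0$.

**Lemma 4.**

(i) At most $Kd^{7R}$ nodes are bad.

(ii) If $x$ is good, then $(Ag)_x\le\lambda g_x+\sqrt{\pi(d+1)\varepsilon}$.

(iii) If $x$ is good and $G$ is regular, then $\sum_{y\sim x}g_y^2\le1+2\varepsilon(\lambda+\varepsilon)d^2$.

*Proof.* (i) Choose a maximal set of bad nodes at mutual distance at least $2R+4$. Their balls are disjoint, with no edges between them. At most $K$ eigenvalues of $A$ exceed $\lambda$, so by interlacing the set has at most $K$ elements. Every bad node lies within distance $2R+3$ of the set, and $(d+1)^{2R+3}\le d^{7R}$.

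(ii) Let $\chi$ equal one within distance $1$ of $x$, vanish from distance $R+1$ on, and be linear in the distance in between. Put $H=\lambda I-A_x$, so that $0\preceq H\preceq2I$. For $w$ in the range of $Q$,
$$
\langle\chi w,H\chi w\rangle
=\langle\chi^2w,(\lambda I-A)w\rangle+\tfrac12\sum_{y,z}A_{yz}(\chi_y-\chi_z)^2w_yw_z
\le\varepsilon\|w\|_2^2. \tag{2}
$$
Indeed, the first term is at most $\eta\|w\|_2^2$. The second involves only edges inside the ball, so it is at most $\lambda\|w\|_2^2/(2R^2)$.

The off-diagonal entries of $H$ are nonpositive. Hence the bound in (2) also holds for $|\chi w|$, and $\|H|\chi w|\|_2^2\le2\varepsilon\|w\|_2^2$. Reading off coordinate $x$,
$$
(A|w|)_x\le\lambda|w_x|+\sqrt{2\varepsilon}\,\|w\|_2 .
$$
Now let $w$ be a standard Gaussian vector in the span of the $Qe_y$ with $y=x$ or $y\sim x$. For these $y$ we have $\mathbb E|w_y|=\sqrt{2/\pi}\,g_y$, while $\mathbb E\|w\|_2\le\sqrt{d+1}$. Taking expectations proves (ii).

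(iii) Delete row and column $x$ from $H+\varepsilon I$, and let $\Gamma$ be the inverse of what remains. Its Neumann series shows that $\Gamma$ is entrywise nonnegative. Positivity of the Schur complement at $x$ therefore gives
$$
\sum_{y\sim x}\Gamma_{yy}\le\sum_{y,z\sim x}\Gamma_{yz}\le(\lambda+\varepsilon)d^2 .
$$
Let $g'$ be the scores of the subspace $\{w\in\operatorname{range}Q:w_x=0\}$. For $w$ in this subspace and $y\sim x$, Cauchy–Schwarz and (2) give $w_y^2\le2\varepsilon\Gamma_{yy}\|w\|_2^2$. Thus $(g'_y)^2\le2\varepsilon\Gamma_{yy}$. The subspace has codimension at most one, so the nonnegative numbers $g_y^2-(g'_y)^2$ sum to at most one. ∎

### C. Proof of Theorem 1

We may assume $1+\alpha(K_0)\le L$. By Lemma 1, $\rho_K\le L$ for all $K\ge K_0$.

**Choice of the band.** Let $R=\lceil e^{L/4}\rceil$. For large $L_0$, the numbers $K_0d^{8Rj}$ with $0\le j\le R^2$ are all at most $N/2$. Two consecutive ones, $K$ and $\kappa=Kd^{8R}$, therefore satisfy
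$$
\eta=\lambda_K-\lambda_\kappa\le(\lambda_{K_0}-\lambda_{\lfloor N/2\rfloor})/R^2\le2/R^2. \tag{3}
$$
Apply Lemma 4 to this band. At most $\kappa d^{-R}$ nodes are bad, so good nodes exist and $\lambda>0$.

We have $\|g\|_1\le L\kappa$ and $\|g\|_2^2=\kappa-K\ge3\kappa/4$. Hence $T_0=\{x:g_x\ge1/(4L)\}$ satisfies
$$
|T_0|\le4L^2\kappa,\qquad\sum_{x\in T_0}g_x^2\ge\kappa/2. \tag{4}
$$

**Small degree: $d\le L^{11}$.** Let $T_j$ be the set of nodes within distance $j$ of $T_0$. Put
$$
m_j=\sum_{x\in T_j}g_x,\qquad r=\Big\lfloor\frac{L}{8\ln(d+1)}\Big\rfloor,\qquad b=\|h^{(\kappa)}\|_\infty .
$$
Every column of $A$ sums to one; this is where regularity, or the Laplacian basis, is essential. With Lemma 4(ii), it gives
$$
m_{j-1}\le\sum_{x\in T_j}(Ag)_x\le\lambda m_j+\frac{C\sqrt d}{R}|T_j|+\kappa d^{-R}.
$$
For $j\le r$ we have $|T_j|\le4L^2e^{L/8}\kappa$. The error terms for $j=1,\dots,r$ thus total at most $\kappa/4$ when $L_0$ is large.

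By (4), $m_0\ge\kappa/(2b)$. Iterating gives $\kappa/(4b)\le\lambda^rS(P_\kappa)$. With $\gamma=1-\lambda$, Lemma 1 yields
$$
1+\alpha_\kappa\ge\frac{e^{\gamma r}}{4b^2}.
$$

In the regular case, Lemma 3 with $\delta=\gamma+\eta$ gives $b^4\le C(\gamma+1/r)$. Therefore
$$
1+\alpha_\kappa\ge c\sqrt r\,\frac{e^{\gamma r}}{\sqrt{1+\gamma r}}\ge c\sqrt r .
$$
Since $\ln(d+1)\le C\ln\min\{d,L\}$, this proves (a) for small degree. Using the first bound of Lemma 3 instead proves (b).

**Large degree: $G$ is regular and $d>L^{11}$.** We derive a contradiction.

Every node has $(A^2)_{xx}=1/d$, and by Lemma 1 some node has $h_x^{(K_0)}\ge1/L$. Hence $\lambda_{K_0}\le L/\sqrt d$. Also $\operatorname{tr}A^2=N/d$ implies $\lambda_{\lfloor N/2\rfloor}\ge-\sqrt{2/d}$. By (3),
$$
\eta\le\varepsilon\le3L/(R^2\sqrt d).
$$
The ball of a good node contains a star with $d$ leaves, so $\lambda\ge1/\sqrt d$. All eigenvalues in the band are thus at least $1/(2\sqrt d)$, and
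$$
\sum_{y\sim x}Q_{xy}=d\,(AQ)_{xx}\ge\tfrac12\sqrt d\,g_x^2. \tag{5}
$$

Sum (5) over the good nodes of $T_0$. By (4), the right side is at least $\kappa\sqrt d/5$. We split the left side according to whether $y$ belongs to $T'=\{g\ge L^{-4}\}$.

By Lemma 4(iii), a good node has at most $L^8(1+12L^2d/R^2)$ neighbors in $T'$. Since $\sum_yQ_{xy}^2=g_x^2$, the terms with $y\in T'$ contribute at most
$$
\|g\|_1L^4\sqrt{1+12L^2d/R^2}\le\kappa\sqrt d\;L^5\sqrt{1/d+12L^2/R^2}.
$$
By Cauchy–Schwarz, the other terms contribute at most
$$
\sqrt{d|T_0|}\Big(\sum_{y\notin T'}g_y^2\Big)^{1/2}\le\sqrt{4dL^2\kappa}\,\sqrt{L^{-3}\kappa}=2\kappa\sqrt{d/L}.
$$
The total is at most $C\kappa\sqrt{d/L}$, a contradiction for large $L_0$. ∎

### D. Relation to Eigenvector Delocalization

Brooks and Lindenstrauss [4] and Ganguly and Srivastava [5] proved that eigenvectors of regular graphs are spread out when short cycles are scarce. Huang and Yau [6] proved much stronger bounds for random regular graphs. The bounds of Lyons and Oveis Gharan [3] apply to all regular graphs, but force small scores only at eigenvalues close to one. Theorem 1 needs none of these conditions, because it concerns the whole sequence of low-pass projectors.

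Several ingredients are borrowed. Lemma 4(i) adapts the use of local spectral radii by Jiang, Tidor, Yao, Zhang and Zhao [7] to bound eigenvalue multiplicities; see also [8]. The identity in (2) is the IMS localization formula, and passing to absolute values is the usual Perron–Frobenius argument. Failure of $\ell_1$ summability also drives the delocalization on trees found by Aizenman and Warzel [9].

### E. Relation to Sampling on Graphs

The guarantees in [1], [2] and in the work of Puy et al. [10] are expressed through the scores and take the Fourier basis as given. Theorem 1 restricts which scores a graph can have. We know of no earlier result that derives irregular degrees from the type-2 condition.

## V. Constructions

We now study three families of graphs. Constants in this section may depend on $d$, except in Theorem 4.

### A. Regular Graphs of Fixed Degree

**Theorem 2.** Fix $d\ge3$, and let $\sqrt n\,(\ln n)^{14}\le K_0\le n/16$. There is a connected $d$-regular graph with between $n$ and $Cn$ nodes such that, for all $K\ge K_0$,
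$$
\alpha_K\le2\rho_K^2\le C\sqrt{\ln\ln(n/K_0)} .
$$

We attach short cycles to expanders through binary trees. Each cycle carries one low-frequency eigenvector. The trees tune the frequencies so that rarer types of cycle come first. Gluing trees to an expander to create localized eigenvectors goes back to [5], [11]; here the ordering of the frequencies must be controlled too.

*Proof.* We work with the Laplacian. All indices $i$ are at least a large constant $i_0$.

**Step 1: gadgets.** Take the infinite tree whose root $o$, at level $0$, has one child, and whose other nodes have two children. Using the Elias prefix code, choose edges $e_1,e_2,\dots$ so that no branch contains two of them and $e_j$ ends at level at most $2\log_2j+2$. Put
$$
m=m_i=\lceil30\log_2i\rceil,\qquad s=s_i=\lceil\sqrt m\rceil .
$$
To form gadget $i$, cut the tree at level $m+1$, leaving $2^m$ leaves. Subdivide once every edge except the $e_j$ with $j>i$. Finally, add a cycle of $s$ nodes through $o$.

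Let $\mu=\mu_i$ be the minimum of $\mathcal E(f)$ over unit vectors that vanish on the leaves, and let $\varphi$ be the nonnegative minimizer. Then $\mathcal L\varphi=\mu\varphi$ away from the leaves.

On the tree, with or without $o$, every $f$ satisfies
$$
\sum_{\rm tree}f_x^2\le C\Big(\mathcal E(f)+\sum_{\rm leaves}f_x^2\Big). \tag{6}
$$
To see this, let $F_k$ be the sum of $f^2$ over the original nodes of level $k\ge1$, and $\mathcal E_k$ the energy between levels $k$ and $k+1$. Then $\sqrt{2F_k}\le\sqrt{F_{k+1}}+\sqrt{2\mathcal E_k}$. Taking the $\ell_2$ norm over $k$ bounds $\sum_kF_k$. Each remaining node is within distance two of one already counted.

On the cycle, $f_x^2\le2f_o^2+2s\,\mathcal E(f)$. Together with (6), and with a sine test function on the cycle, this gives
$$
c/s^2\le\mu\le\pi^2/s^2. \tag{7}
$$

**Step 2: decay.** We may assume $\mu\le1/50$. Put $p=\frac12+4\mu$ and $a=(1+p+\mu)/2\le\frac45$.

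Define $\psi$ on the tree from $\psi_o=1$ downward. Along each edge leaving an original node $u$, give the next node the value $a\psi_u$. If the edge is subdivided, give its lower end the value $p\psi_u$. The inequalities
$$
2a-1-p\ge\mu a,\qquad 1/a\le a/p,\qquad 3-2a-a/p\ge\mu
$$
show that $\mathcal L\psi\ge\mu\psi$ at all tree nodes other than $o$ and the leaves.

It follows that $\varphi\le\varphi_o\psi$ on the tree. Indeed, a larger maximum of $\varphi/\psi$ would propagate from neighbor to neighbor up to $o$.

Each branch has at most one unsubdivided edge, and $\mu m\le\pi^2$. Hence $\varphi\le C\varphi_o2^{-k}$ between levels $k$ and $k+1$.

Let $o'$ be the tree neighbor of $o$. Summing the eigenvalue equation over the cycle gives
$$
\varphi_o-\varphi_{o'}=\mu\sum_{\rm cycle}\varphi_x .
$$
Since $\varphi_{o'}\le\frac45\varphi_o$, we obtain $\varphi_o\le5\mu\sqrt s$. The tree therefore carries a vanishing share of $\|\varphi\|_2^2$ as $i$ grows, and the same identity gives $\varphi_o\ge\mu/2$. Summing over levels,
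$$
\|\varphi\|_1\le\sqrt s+Cm\varphi_o\le C\sqrt s. \tag{8}
$$

**Step 3: separation.** By the eigenvalue equation, $\varphi$ changes by at most a factor of three between adjacent nonleaf nodes. At the upper end $u$ of $e_{i+1}$, therefore,
$$
\varphi_u\ge\tfrac12\mu\,3^{-4\log_2(i+1)-2}.
$$
Gadget $i+1$ arises from gadget $i$ by subdividing $e_{i+1}$, and possibly lengthening the cycle and deepening the tree.

Extend $\varphi$ to it as follows. Give the new node on $e_{i+1}$ the value $\varphi_u$, give any new cycle node the value of a neighbor, and put zero below the old leaves. The energy is unchanged, so $\mu_{i+1}\le\mu_i/(1+\varphi_u^2)$. By (7), and since $8\log_23<13$,
$$
\mu_i-\mu_{i+1}\ge i^{-13}. \tag{9}
$$

**Step 4: blocks.** Fix $J\ge i_0$, and let $k_i=3\cdot2^{J-i}K_0$ for $i_0\le i\le J$. Cubic graphs with Laplacian gap bounded below by an absolute constant exist on every large even number of nodes [12].

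Take such a graph with $k_i2^{m_i}$ edges and subdivide every edge. Identify the new nodes with the leaves of $k_i$ copies of gadget $i$. Subdivide two more edges of the expander to create two *ports*. The result is block $i$, with $n_i\asymp k_i2^{m_i}$ nodes.

Deleting the edges $oo'$ splits the block into $k_i$ cycles and one further component. That component has gap at least $c$, by expansion and (6). Deleting edges can only lower Laplacian eigenvalues. So the block has at most $k_i+1$ eigenvalues below
$$
\nu_i=2-2\cos(2\pi/s_i).
$$
Since $s_{2i}/s_i\to1$, (7) gives $\nu_j\ge3\mu_i$ whenever $i\le j\le2i$.

Let $\Phi$ have as its orthonormal columns the $k_i$ copies of $\varphi$, extended by zero. The columns of $(\mathcal L-\mu_iI)\Phi$ are supported on disjoint sets of leaves. By Step 2, each has norm at most
$$
r_i=C\mu_i\sqrt{s_i}\,2^{-m_i/2}\le\tfrac12\min\{\mu_i,i^{-13}\}.
$$
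Hence at least $k_i$ eigenvalues lie within $r_i$ of $\mu_i$. Together with zero, these are all the eigenvalues below $\nu_i$.

Let $E_i$ project onto this cluster. Every other eigenvalue is at distance at least $\mu_i$ from $\mu_i$. As in the Davis–Kahan theorem,
$$
\|E_i-\Phi\Phi^T\|_F=\sqrt2\,\|(I-E_i)\Phi\|_F\le\sqrt{2k_i}\,r_i/\mu_i .
$$
Applying (1) within the block, and then (8), we get
$$
S(E_i)\le k_i\|\varphi\|_1+\sqrt{2n_ik_i}\,r_i/\mu_i\le Ck_i\sqrt{s_i}. \tag{10}
$$

**Step 5: joining the blocks.** Join consecutive blocks by one edge between unused ports, and call the resulting connected graph $F$. It has $\sum_in_i\asymp2^JK_0$ nodes. Choose the least $J\ge i_0$ for which this number is at least $n$. It is then at most $Cn$, and $J\le\log_2(n/K_0)+C$.

Write the Laplacian of $F$ as $\mathcal L_0+B$, where $B$ comes from the joining edges. Then $\|B\|_F\le2\sqrt J$.

Fix $i$, and let $P$ project onto the eigenvectors of $F$ with eigenvalue at most $\mu_i$. The copies of $\varphi$ in block $i$ show that $\operatorname{rank}P\ge k_i$. Let $\Pi$ project onto the sum of the following spaces:

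- the constants on each block;
- the ranges of $E_j$ for $i\le j\le\min\{2i,J\}$;
- all functions on the blocks $j>2i$.

By (10) and $n_j\le Ck_jj^{30}$,
$$
S(\Pi)\le C\sqrt{Jn}+Ck_i\sqrt{s_J}.
$$

The projector $\Pi$ commutes with $\mathcal L_0$. By Step 4 and (9), the eigenvalues of $\mathcal L_0$ on the range of $I-\Pi$ are at least $\mu_i+\frac12J^{-13}$. Every eigenvector $v$ in the range of $P$ thus satisfies $\|(I-\Pi)v\|_2\le2J^{13}\|Bv\|_2$. Summing over an eigenbasis gives $\|(I-\Pi)P\|_F\le4J^{14}$. Consequently,
$$
S(P)\le S(\Pi)+C\sqrt n\,\|(I-\Pi)P\|_F\le Ck_i\sqrt{s_J}+CK_0 .
$$

For $K_0\le K\le k_{i_0}$, choose the largest $i$ with $k_i\ge K$. Then $k_i\le3K$, and the range of $P$ contains the first $K$ eigenvectors. Hence $\rho_K\le C\sqrt{s_J}$. For $K>k_{i_0}\ge cn$, trivially $\rho_K\le C$.

**Step 6: making the graph regular.** All degrees in $F$ are two or three, and every node is within bounded distance of a node of degree two.

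Take $t$ copies of $F$, with $t=2$ if $d=3$ and $t=2d$ otherwise. On the $t$ copies of each node $u$, place a $(d-\deg u)$-regular graph, chosen connected when $\deg u=2$. The result is simple, connected and $d$-regular.

On functions that agree across the copies, its Laplacian acts as that of $F$. On the orthogonal complement, it is at least a constant $c>0$. Indeed, the added edges control the norm over nodes of degree two, and this control extends to all nodes along paths of bounded length.

Choose $i_0$ so large that $\mu_{i_0}<c$. The projectors $P$ of Step 5 then lift to spectral projectors of the new graph, with $S(P)$ multiplied by $\sqrt t$. Thus $\rho_K^2\le Cs_J\le C\sqrt{\ln\ln(n/K_0)}$ for all $K\ge K_0$. Lemma 1 completes the proof. ∎

### B. Irregular Graphs of Bounded Degree

The star graph used in [1] needs $K_0\ge c\sqrt N$ when $\alpha$ is bounded, because its top eigenvector has $\ell_1$ norm of order $\sqrt N$. In contrast, a small change to any graph of bounded degree achieves $K_0=1$.

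**Theorem 3.** Fix $d\ge2$ and $0<\epsilon\le1$. To any connected graph with $n$ nodes and maximum degree at most $d$, one can attach trees with at most $\epsilon n$ nodes in total so that the maximum degree is at most $(d+3)^2+2$ and, in the adjacency basis, $\alpha(1)\le C(d,\epsilon)$.

*Proof.* Let $D=(d+3)^2$. The tree $H_j$ has a hub with $D$ leaves and two pendant paths: a tail of $j$ nodes and a stem of $\beta j$ nodes. The integer $\beta$ is chosen below.

Let $\theta_j\ge d+3$ be the top adjacency eigenvalue of $H_j$, and $\varphi_j$ its Perron vector, scaled to one at the hub. Along either path, $\varphi_j$ is multiplied at each step by a factor between $1/(D+2)$ and $1/4$.

Extend the tail by one node, and give it $1/\theta_j$ times the preceding value. The Rayleigh quotient shows that $\theta_{j+1}-\theta_j\ge c^j$, where $c\in(0,1)$ depends only on $d$. Choose $\beta$ so that $(D+3)c^{-j}4^{-\beta j}\le1$ for all $j\ge1$.

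For each $j\ge1$, take $k_j=\lfloor\delta n2^{-j}\rfloor$ copies of $H_j$. Join the ends of all stems to distinct nodes of the given graph. For small $\delta=\delta(d,\epsilon)$, this adds at most $\epsilon n$ nodes. Let $W$ be the new adjacency matrix.

Fix $j$. Let $P$ project onto the eigenvectors of $W$ with eigenvalue at least $\theta_j$, and let $h$ be its scores. Interlacing gives $\operatorname{rank}P\ge k_j$. The triangle inequality applied to $PWe_x$ gives $Wh\ge\theta_jh$ entrywise.

Let $T$ be the set of hubs of the copies of $H_i$ with $i\ge j$, and define
$$
\psi=\mathbf 1+(D+3)\sum_{i<j}\ \sum_{\text{copies of }H_i}c^{-i}\varphi_i .
$$
Then $\theta_j\psi-W\psi\ge1$ outside $T$. At the other hubs, this follows from $\theta_j-\theta_i\ge c^i$. At all remaining nodes, it follows from the degree bound $d+1$ and the choice of $\beta$. On $T$, the same vector is at least $-(D+2)$. Therefore
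$$
0\ge\langle\theta_j\psi-W\psi,h\rangle\ge\|h_{T^c}\|_1-(D+2)|T|,
$$
so $S(P)\le(D+3)|T|$.

For $K\le k_1$, take the largest $j$ with $k_j\ge K$. Then $|T|\le4K$, so $\rho_K\le4(D+3)$. For $K>k_1$, we have $\rho_K\le N/K\le4/\delta$. Now apply Lemma 1. ∎

### C. Regular Graphs of Large Degree

The bound of Theorem 1 stops growing once $d$ is a power of $N$. The next example shows that this is necessary.

**Theorem 4.** For every $d=3^m$ with $m\ge2$, there is a connected $d$-regular graph with $N\asymp d^2$ nodes and an eigenbasis for which $\alpha(\lceil\sqrt N\rceil)\le C$, with $C$ absolute.

*Proof.* For $1\le j\le m$, fix a surjective $\mathbb F_3$-linear map $\pi_j:\mathbb F_d\to\mathbb F_3^j$. Let $G_j$ be the bipartite graph on two copies of $\mathbb F_d\times\mathbb F_3^j$ that joins $(x,u)$ to $(y,v)$ when $v-u=\pi_j((y-x)^2)$.

This graph is $d$-regular. By the evaluation of quadratic Gauss sums, its eigenvalues are $\pm d$ (each simple), $\pm\sqrt d$ (each of multiplicity $d(3^j-1)$), and zero.

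Choose two disjoint edges in each $G_j$. Link consecutive graphs by replacing one chosen edge from each, $uv$ and $u'v'$, with $uu'$ and $vv'$. Degrees are preserved. Every cut of $G_j$ has at least $(d-\sqrt d)/2>2$ edges, so the result is connected.

Let $X_j$ be spanned by the projections of the four chosen endpoints onto the five eigenspaces of $G_j$. Then $\dim X_j\le20$, and $X_j$ contains the eigenvectors for $\pm d$. The space $X=\bigoplus_jX_j$ is invariant under the new adjacency matrix, which agrees with the old one on $X^\perp$. Its scores sum to at most $\sum_j\sqrt{20|G_j|}\le C\sqrt N$.

All eigenvectors with eigenvalue above $\sqrt d$ lie in $X$. Within the eigenspace of $\sqrt d$, list first the vectors in $X$, and then those in $X^\perp$ supported on $G_1,G_2,\dots$ in turn.

Given $K$, let $j$ be least with $d(3^j-1)-20\ge K$. The first $K$ basis vectors lie in the sum of $X$ and the functions on $G_1,\dots,G_j$. Hence $S(P_K)\le C(\sqrt N+K)$. If no such $j$ exists, then $K\ge cN$ and the same bound is trivial. Now apply Lemma 1. ∎

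### D. Results

Combining Theorems 1 and 2 with Lemmas 1 and 2, we obtain the following.

**Corollary 1.** Fix $d\ge3$ and $\frac12<\tau<1$, and let $K_0=\lceil N^\tau\rceil$ with $N$ large.

- Every connected $d$-regular graph has $\alpha(K_0)\ge c\sqrt{\ln\ln N}$. At some bandwidth $\kappa\ge K_0$, every unbiased strategy has variance at least
$$
c\,\frac{\sigma^2\kappa^2}{M}\sqrt{\ln\ln N}\qquad\text{at } f=0 .
$$
- For infinitely many $N$, some connected $d$-regular graph has $\alpha(K_0)\le C\sqrt{\ln\ln N}$. At every bandwidth $\kappa\ge K_0$, Algorithm 2 of [1] has variance at most
$$
C\,\frac{(\sigma^2+\|f\|_\infty^2)\kappa^2}{M}\sqrt{\ln\ln N}.
$$

The constants depend only on $d$ and $\tau$.

## VI. Conclusions

We showed that a connected $d$-regular graph can be type-2 with a fixed constant only when $N/K_0\le d^{O(1)}$. For sparse graphs, this proves the link between type-2 and irregularity suggested in [1]. For fixed degree, the price of regularity has exact order $\sqrt{\log\log N}$, both in the type-2 constant and in the variance of unbiased recovery. With the Laplacian basis, every connected graph of bounded degree pays at least this price. The lower bounds concern the worst bandwidth, and they do not restrict biased estimators.
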